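# How to test basis stability and the P-matrix property faster than by vertex enumeration

Claude

*Autonomous unpublished manuscript*

**Abstract**

A basis of an interval linear program is stable if it is optimal for every choice of the data. With $p$ uncertain coefficients, this can be decided by inspecting $2^p$ vertex scenarios. We give a deterministic exact test that takes time $2^{p-\Omega(p^{1/3})}\operatorname{poly}(L)$ on rational data of bit length $L$. The same bound, with $p=n$, holds for recognizing P-matrices of order $n$ and for testing positive definiteness of symmetric interval matrices of order $n$. When any number of coefficients may be uncertain, one table, built in time $2^{O(m^3)}$ from $m$ alone, allows every rational program with $m$ equations to be tested in polynomial time. These results rest on an extension of Meiser's point location theorem from hyperplanes to algebraic hypersurfaces, for integer data. Its query time is polynomial in the dimension, the degree, the bit length and the logarithm of the number of hypersurfaces. The algorithms use exponential memory with random access.

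**Keywords:** *Interval linear programming, basis stability, P-matrix, exact algorithms, point location.*

## 1 Introduction

When one basis is optimal for all admissible data of an interval linear program (ILP), the range of optimal values is obtained from two ordinary linear programs. Basis stability is therefore a standard assumption in interval linear programming and its extensions [10, 11, 17]. Verifying it is the expensive part.

For $m$ equations, Rohn [22] reduced non-degenerate stability to $4^m$ scenarios. Hladík [10] gave a complete test whose exponential factor is $2^m$, and showed that the problem is co-NP-hard. If only $p$ coefficients are uncertain, one can instead inspect the $2^p$ combinations of their endpoints.

The last setting contains the recognition of P-matrices, that is, matrices whose principal minors are all positive. This problem is co-NP-complete [5], and the test of Tsatsomeros and Li [25] uses $O(2^n)$ operations. There are methods for these problems that often stop early [9, 12, 19, 24]. To our knowledge, none improves the worst-case bounds $2^p$ and $2^n$ by more than a polynomial factor.

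We obtain a superpolynomial improvement for all rational inputs (Theorems 4 and 5). We also show that, for a given $m$, the exponential work can be done once for all rational programs (Theorem 6). For a single program in which all coefficients are uncertain, we do not improve the factor $2^m$.

The plan is to fix all but $k$ of the uncertain coefficients and to pass to a Schur complement. The remaining $2^k$ scenarios are then governed by the signs of $2^{O(k)}$ fixed polynomials in $O(k^2)$ numbers. We find all these signs in polynomial time from a precomputed table. Speeding up enumeration by a precomputed decision tree is an idea of Fredman [7]. Bajpai et al. [3] used it in a similar way when the polynomials are linear in the data.

Our polynomials are nonlinear, so the main task is *point location* among algebraic hypersurfaces in growing dimension. For $K$ hyperplanes in $\mathbb R^d$, Meiser [16] achieved query time polynomial in $d$ and $\log K$. The structures for hypersurfaces in [1, 4] treat dimension and degree as constants. Grigoriev's decision trees [8] have few branchings, but each may test a product of up to $K$ of the polynomials. Replacing monomials by new variables makes the dimension exponential. Theorem 7 avoids these costs for integer queries, at the price of a polynomial dependence on their bit length.

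Its proof borrows Newman's rational approximation of the sign function [18] and the modular evaluation tables of Kedlaya and Umans [14]. It adapts an inner product to the hypersurfaces, as Forster's transform [6] does for hyperplanes in [13]. The potential used for this is a log-determinant, as in optimal design [15].

We write $I$ for an identity matrix, $W_S$ for the principal submatrix of a square matrix $W$ indexed by $S$, and $\log$ for the binary logarithm. The letter $L$ denotes the total bit length of the input. Time is measured on a random access machine with logarithmic cost. All constants hidden in $O(\cdot)$ and $\operatorname{poly}(\cdot)$ are absolute.

## 2 Interval linear programming

An *interval matrix* is a set $\boldsymbol A=\{A;\ \underline A\le A\le\overline A\}$. Its center is $A^c=\frac12(\underline A+\overline A)$ and its radius is $A^\Delta=\frac12(\overline A-\underline A)$. An entry is *uncertain* if its radius is positive. A square $\boldsymbol A$ is *regular* if it contains no singular matrix. For vectors $y,z$ with entries $\pm1$, put
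$$A_{yz}:=A^c-\operatorname{diag}(y)A^\Delta\operatorname{diag}(z).$$
We use three known results.

**Theorem 1** (Baumann, Rohn; see [21])**.** *A square $\boldsymbol A$ is regular if and only if the numbers $\det A_{yz}$ are all positive or all negative. If it is regular, then for each $y$ the equation*
$$A^cx-\operatorname{diag}(y)A^\Delta|x|=b^c+\operatorname{diag}(y)b^\Delta$$
*has a unique solution $x_y$. These solutions have the same convex hull as $\{A^{-1}b;\ A\in\boldsymbol A,\ b\in\boldsymbol b\}$.*

**Theorem 2** (Rohn, 1994 [23])**.** *Let $A^c$ and $A^\Delta$ be symmetric. All symmetric matrices in $\boldsymbol A$ are positive definite if and only if all the matrices $A_{zz}$ are.*

**Theorem 3** (Renegar, 1992 [20])**.** *Consider $s$ polynomial inequalities in $d$ variables, of degree at most $D\ge2$, with integer coefficients of at most $\tau$ bits. Their solvability over the reals can be decided in time $\operatorname{poly}(\tau)(sD)^{O(d)}$.*

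An ILP problem is the family of linear programs
$$\min c^Tx\ \text{ subject to }\ Ax=b,\ x\ge0,$$
where $A$ runs through an $m\times n$ interval matrix $\boldsymbol A$, and $b,c$ through interval vectors $\boldsymbol b,\boldsymbol c$. Each member is a *scenario*.

## 3 Basis stability

Let $B$ be a set of $m$ column indices, and let $A_B$ consist of the corresponding columns $A_j$ of $A$.

**Definition 1.** The ILP problem is *B-stable* if, in every scenario, $A_B$ is nonsingular, $x_B:=A_B^{-1}b\ge0$, and the reduced costs $c_j-c_B^TA_B^{-1}A_j$, $j\notin B$, are nonnegative. It is *non-degenerate B-stable* if also $x_B>0$ in every scenario. It is *unique non-degenerate B-stable* if, in addition, every scenario has only one optimal solution.

When $x_B>0$, uniqueness is equivalent to positivity of all reduced costs. Indeed, a nonbasic variable with zero reduced cost can then be increased slightly at no cost.

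All three properties are statements about determinants. Let $e_j\in\mathbb R^B$ be the unit vector indexed by $j$, and define
$$\boldsymbol H_j:=\begin{pmatrix}\boldsymbol A_B&\boldsymbol b\\-e_j^T&0\end{pmatrix}\ \ (j\in B),\qquad
\boldsymbol H_j:=\begin{pmatrix}\boldsymbol A_B&\boldsymbol A_j\\ \boldsymbol c_B^T&\boldsymbol c_j\end{pmatrix}\ \ (j\notin B).$$

**Lemma 1.** *The problem is B-stable if and only if there is $s\in\{\pm1\}$ such that $s\det A_B>0$ on $\boldsymbol A_B$ and $s\det H_j\ge0$ on $\boldsymbol H_j$ for every $j$. Non-degenerate stability corresponds to strict inequalities for $j\in B$, and unique non-degenerate stability to strict inequalities for all $j$.*

*Proof.* The set $\boldsymbol A_B$ is connected, so it is regular exactly when its determinant has a constant nonzero sign. By the Schur complement formula, $\det H_j/\det A_B$ equals $x_j$ for $j\in B$ and the reduced cost for $j\notin B$. $\square$

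We now state the results. In them, $\delta\in(0,1)$ is an absolute constant, all data are rational, and all algorithms are deterministic and exact.

**Theorem 4.** *For an ILP problem with at most $p$ uncertain coefficients, each property in Definition 1 can be decided in time $2^{p-\delta p^{1/3}}\operatorname{poly}(L)$.*

For $p\le m$, this is superpolynomially below both $2^p$ and the factor $2^m$ of [10].

**Theorem 5.** *The following can be done in time $2^{n-\delta n^{1/3}}\operatorname{poly}(L)$:*

1. *computing the range of the determinant of an interval matrix with $n$ uncertain entries, and hence deciding its regularity;*
2. *computing the least and the greatest principal minor of an $n\times n$ matrix (the empty minor being 1), and hence deciding whether it is a P-matrix;*
3. *deciding whether all symmetric members of an $n\times n$ interval matrix with symmetric center and radius are positive definite, however many entries are uncertain.*

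**Theorem 6.** *Given only $m$, one can build a table in time $2^{O(m^3)}$ with the following property. For every ILP problem with $m$ equations and every $B$, each property in Definition 1 can be decided in time $\operatorname{poly}(L)$ using the table.*

## 4 Our method

The three theorems follow from one data structure.

**Theorem 7.** *Let $r\ge2$, $d\le r$ and $K\le2^r$ be positive integers. Let $f_1,\dots,f_K\in\mathbb Z[x_1,\dots,x_d]$ have degrees at most $r$ and coefficients of absolute value at most $2^r$. In time $(Kr)^{O(d)}$ one can deterministically build a structure that contains a list of sign vectors and answers the following queries. Given an integer point $x$ of $X:=[-2^r,2^r]^d$, it returns, in time $\operatorname{poly}(r)$, a pointer to a listed vector that records which $f_j(x)$ are positive, zero and negative.*

The structure is a tree. Each node holds a family $F$ of polynomials whose signs are still unknown. It assigns the query to a nearby stored point, which settles all but a fraction $1/r$ of these signs. Section 4.1 defines "nearby" in terms of a measure. Section 4.2 chooses the measure, and Section 4.3 finds the stored point.

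We may assume that $r$ exceeds a sufficiently large absolute constant. Replace each $f_j$ by the two polynomials $2f_j\pm1$, whose signs at an integer point determine that of $f_j$. With $\Lambda:=2r^2$, each resulting polynomial $f$ satisfies
$$|f|\le2^\Lambda\ \text{ on }X,\qquad |f|\ge1\ \text{ on }\mathbb Z^d. \tag{1}$$
Until Section 4.4, $F$ is a fixed nonempty subfamily of these polynomials.

Call a real polynomial *small* if its degree is $\operatorname{poly}(r)$ and its coefficients are at most $2^{\operatorname{poly}(r)}$ in absolute value. It then has $r^{O(d)}$ monomials, and its values and Lipschitz constant on $X$ are at most $2^{\operatorname{poly}(r)}$. A product of $\operatorname{poly}(r)$ small polynomials is small, and so is a sum of $r^{O(d)}$ of them. We nest these operations only a bounded number of times.

### 4.1 Inheriting signs

Following Newman [18], put
$$\pi(s):=\prod_{j=0}^{\Lambda-1}(s+2^j)^2,\qquad q(s):=\pi(s)+\pi(-s),\qquad R(s):=\frac{\pi(s)-\pi(-s)}{q(s)}.$$
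For all real $s$ we have $q(s)\ge1$ and $|R(s)|\le1$, and $R(s)$ has the sign of $s$. If $1\le s\le2^\Lambda$, all the ratios $|s-2^j|/(s+2^j)$ are at most 1, and one of them is at most $1/3$. Thus $\pi(-s)\le\pi(s)/9$. By (1),
$$|R(f(x))|\ge4/5\qquad(f\in F,\ x\in X\cap\mathbb Z^d). \tag{2}$$
The polynomial $q_f:=q\circ f$ has degree at most $\ell:=4r^3$, and
$$1\le q_f\le Q:=2^{2\Lambda(\Lambda+1)+1}\quad\text{on }X. \tag{3}$$

Let $J:=r^4$ and $E:=J\ell$. For each *level* $i=0,\dots,J$, let $V_i$ be the space of real polynomials of degree at most $i\ell$. Let $\mu$ be the uniform probability measure on the grid $\{0,\frac1E,\dots,1\}^d$. Let $\nu$ be a nonnegative measure with finite support in $X$, and write $|\nu|$ for its total mass. We equip $V_i$ with the inner product
$$\langle g,g'\rangle_i:=Q^{-2i}\int gg'\,d\mu+\int gg'\,d\nu .$$

If $g\in V_i$ and $\|g\|_i\le1$, the values of $g$ on the grid are at most $Q^J(E+1)^{d/2}$ in absolute value. Lagrange interpolation on the grid shows that $g$ is small, whatever $\nu$ is. In particular, there is $\Gamma=2^{\operatorname{poly}(r)}$, independent of $\nu$, such that
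$$g(x)^2\le\Gamma\|g\|_i^2\qquad(g\in V_i,\ x\in X). \tag{4}$$

For $y\in X$, let $\psi_{i,y}\in V_i$ be defined by $\langle g,\psi_{i,y}\rangle_i=g(y)$ for all $g\in V_i$. For $i\ge1$, put
$$\begin{aligned}
\kappa_i(y)&:=\max\{g(y)^2;\ g\in V_i,\ \|g\|_i\le1\}=\|\psi_{i,y}\|_i^2,\\
\kappa_{i,f}(y)&:=\max\{g(y)^2;\ g\in q_fV_{i-1},\ \|g\|_i\le1\},\\
\rho_i(x,y)&:=\frac{\psi_{i,y}(x)^2}{\kappa_i(x)\kappa_i(y)}.
\end{aligned}$$
Thus $\rho_i(x,y)$ is the squared cosine of the angle between $\psi_{i,x}$ and $\psi_{i,y}$. The spaces $V_i$ contain the constants and increase with $i$, while the norms decrease. Also $q_fV_{i-1}\subseteq V_i$. Hence
$$\frac1{1+|\nu|}\le\kappa_i(y)\le\kappa_J(y)\le\Gamma,\qquad \kappa_{i,f}(y)\le\kappa_i(y). \tag{5}$$

We call $f$ *critical* at $(y,i)$ if $\kappa_{i,f}(y)<\kappa_i(y)/4$.

**Lemma 2.** *Let $y\in X$ and $x\in X\cap\mathbb Z^d$ satisfy $\rho_i(x,y)>0.96$. If $f$ is not critical at $(y,i)$, then $f(x)$ and $f(y)$ have the same sign.*

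*Proof.* Choose $g\in q_fV_{i-1}$ with $\|g\|_i\le1$ and $g(y)^2\ge\kappa_i(y)/4$. Since $q_f$ divides $g$, the function
$$g':=\bigl(R\circ f-R(f(x))\bigr)\,g$$
is a polynomial in $V_i$. We have $|g'|\le2|g|$ pointwise, so $\|g'\|_i\le2$. Moreover $g'(x)=0$, so $g'$ is orthogonal to $\psi_{i,x}$. Therefore
$$|g'(y)|=|\langle g',\psi_{i,y}\rangle_i|\le2\sqrt{\kappa_i(y)\,(1-\rho_i(x,y))}<\tfrac25\sqrt{\kappa_i(y)}.$$
Dividing by $|g(y)|$ gives $|R(f(y))-R(f(x))|<4/5$. The claim follows from (2). $\square$

### 4.2 Choosing the measure

A pair $(y,i)$ with $1\le i\le J$ is *good* if at most $|F|/r$ members of $F$ are critical at it. Suppose that a point $y\in X$ has no good level. An *update at $y$* adds to $\nu$ the mass $w$ at $y$, where $w$ is the power of two with
$$1\le w\,\kappa_J(y)<2.$$
The next lemma is the core of the argument.

**Lemma 3.** *In every sequence of updates starting from $\nu=0$, the mass $|\nu|$ stays below 1, and the number of updates is at most $r^{O(d)}$.*

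*Proof.* For a subspace $U\subseteq V_i$, fix a basis and let $C(\nu)$ be its Gram matrix under $\langle\cdot,\cdot\rangle_i$. The number
$$\Phi_i(U):=\log\frac{\det C(\nu)}{\det C(0)}$$
does not depend on the basis. We compare $\Phi_i(q_fV_{i-1})$ with both $\Phi_{i-1}(V_{i-1})$ and $\Phi_i(V_i)$.

First, let $\mathbf g$ be a column vector listing a basis of $V_{i-1}$. By (3), in the semidefinite order,
$$S':=Q^{-2i}\!\int q_f^2\,\mathbf g\mathbf g^Td\mu\ \preceq\ S:=Q^{-2(i-1)}\!\int\mathbf g\mathbf g^Td\mu,$$
$$T':=\int q_f^2\,\mathbf g\mathbf g^Td\nu\ \succeq\ T:=\int\mathbf g\mathbf g^Td\nu .$$
By the min-max principle, the ordered eigenvalues of $S'^{-1}T'$ dominate those of $S^{-1}T$. So, for every $f\in F$,
$$\Phi_{i-1}(V_{i-1})=\log\det(I+S^{-1}T)\le\log\det(I+S'^{-1}T')=\Phi_i(q_fV_{i-1}). \tag{6}$$

Second, an update at $y$ adds a matrix of rank one to each Gram matrix. It increases $\Phi_i(V_i)$ by $\log(1+a)$, where $a:=w\kappa_i(y)<2$ by (5). It increases $\Phi_i(q_fV_{i-1})$ by $\log(1+w\kappa_{i,f}(y))$, which is at most $\log(1+a)$. For a critical $f$, this increase is at most $\log(1+a/4)\le\frac12\log(1+a)$. At every level, more than $|F|/r$ polynomials are critical. Summing over the updates,
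$$\frac1{|F|}\sum_{f\in F}\Phi_i(q_fV_{i-1})\le\Bigl(1-\frac1{2r}\Bigr)\Phi_i(V_i). \tag{7}$$

Chaining (6) and (7) over all $J=r^4$ levels gives
$$\log(1+|\nu|)=\Phi_0(V_0)\le e^{-r^3/2}\,\Phi_J(V_J). \tag{8}$$
Let $h:=\dim V_J\le(E+1)^d$. By (4), applied to the zero measure, the eigenvalues of $C(0)^{-1}C(\nu)$ for the space $V_J$ are at most $1+\Gamma|\nu|$. Hence
$$\Phi_J(V_J)\le h\log(1+\Gamma|\nu|)\le h\bigl(\log\Gamma+\log(1+|\nu|)\bigr). \tag{9}$$

If $|\nu|\ge1$, then (8) and (9) imply $e^{r^3/2}\le h(1+\log\Gamma)$. This is false for large $r$, since the right-hand side is $r^{O(r)}$. Thus $|\nu|<1$, and (9) gives $\Phi_J(V_J)\le h(1+\log\Gamma)=r^{O(d)}$. Each update increases $\Phi_J(V_J)$ by at least 1. $\square$

### 4.3 Finding a nearby point

We first recall how to evaluate a polynomial that has too many monomials to read.

**Lemma 4** (Kedlaya and Umans [14])**.** *After preprocessing in time $r^{O(d)}$, a small integer polynomial can be evaluated at any integer point of $X$ in time $\operatorname{poly}(r)$.*

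*Proof.* Its values are bounded by $2^\beta$ with $\beta=\operatorname{poly}(r)$. Each of the first $\beta+2$ primes is at most $\operatorname{poly}(r)$. For each of them, tabulate the polynomial on all $r^{O(d)}$ vectors of residues. A value is then recovered by the Chinese remainder theorem. $\square$

Fix $\nu$ with $|\nu|<1$. A *landmark* is a pair $\alpha=(y,i)$ with $y\in X$ and $1\le i\le J$. Write $\rho_\alpha(x):=\rho_i(x,y)$. Then $\rho_\alpha=P_\alpha/P$, where
$$P:=\prod_{j=1}^J\kappa_j,\qquad P_\alpha:=\frac{\psi_{i,y}^2}{\kappa_i(y)}\prod_{j\ne i}\kappa_j .$$
Each $\kappa_j$ is the sum of the squares of an orthonormal basis of $V_j$, and $\psi_{i,y}/\sqrt{\kappa_i(y)}$ has norm 1. So $P$ and $P_\alpha$ are small polynomials. By (5), $P\ge2^{-J}$ on $X$.

Rounding the coefficients of a polynomial of degree at most $2EJ$ to integers changes its values on $X$ by at most $\eta:=(2EJ+1)^d\,2^{2EJr}$. Multiply $P$ and $P_\alpha$ by $10^4\,2^J\eta$ and round. We obtain small integer polynomials $G$ and $G_\alpha$ with $G\ge9999\eta$ and $|G_\alpha-\rho_\alpha G|\le2\eta$ on $X$. Consequently
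$$G\ge1,\qquad |G_\alpha/G-\rho_\alpha|\le0.001\qquad\text{on }X. \tag{10}$$

Let $t:=2r^2$. For a finite set $\mathcal L$ of landmarks, define
$$\Theta_{\mathcal L}:=50^t\sum_{\alpha\in\mathcal L}G_\alpha^t-49^tG^t .$$
We call $\mathcal L$ *separated* if $\rho_i(y,y')\le0.99$ for any two distinct members $(y,i)$ and $(y',i)$ of the same level.

**Lemma 5.** *Let $\mathcal L$ be separated.*

1. *We have $|\mathcal L|\le r^{O(d)}$.*
2. *If $y\in X$ and $\Theta_{\mathcal L}(y)\le1$, then for every level $i\ge1$ the landmark $(y,i)$ is not in $\mathcal L$, and $\mathcal L\cup\{(y,i)\}$ is separated.*
3. *Suppose that $\Theta_{\mathcal L}>0$ on $X$. The $G_\alpha$ can be preprocessed in time $r^{O(d)}$ so that, for any integer $x\in X$, some $\alpha\in\mathcal L$ with $\rho_\alpha(x)>0.96$ is found in time $\operatorname{poly}(r)$.*

*Proof.* Put $M:=(2tE+1)^d=r^{O(d)}$. Since $r$ is large,
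$$2JM\le0.995^{-t}. \tag{11}$$

1\. We use a standard rank argument (compare [2]). Suppose that one level $i$ has $M+1$ landmarks, at points $y_0,\dots,y_M$. The matrix with entries $\rho_i(y_a,y_b)^t$ has unit diagonal. Its off-diagonal row sums are at most $M\cdot0.99^t<1$, so it is nonsingular. After scaling rows and columns, its column $b$ lists the values of $\psi_{i,y_b}^{2t}$ at these points. The polynomials of degree at most $2tE$ form a space of dimension at most $M$, so the rank is at most $M$. This contradiction gives $|\mathcal L|\le JM$.

2\. Since $G(y)\ge1$, we have
$$\sum_{\alpha\in\mathcal L}\bigl(G_\alpha(y)/G(y)\bigr)^t\le0.98^t+50^{-t}\le0.985^t.$$
As $t$ is even, (10) gives $\rho_\alpha(y)\le0.99$ for all $\alpha\in\mathcal L$. The landmark is new because $\rho_i(y,y)=1$.

3\. Place the landmarks at the leaves of a balanced binary tree. At each vertex, preprocess by Lemma 4 the sum of the $G_\alpha^t$ over the leaves below it. Given $x$, descend from the root, always to a child with the larger value. The value at the root exceeds $(0.98\,G(x))^t$, and each step keeps at least half of the current value. By (11), the leaf $\alpha$ that we reach satisfies
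$$|G_\alpha(x)/G(x)|\ge0.98\,(2JM)^{-1/t}\ge0.98\cdot0.995>0.975 .$$
Now apply (10). $\square$

### 4.4 Summary

Algorithm 1 builds one node of the tree.

**Algorithm 1** (node for a nonempty family $F$)

1. Set $\nu:=0$ and $\mathcal L:=\emptyset$.
2. Compute $\Theta_{\mathcal L}$ for the current $\nu$. If $\Theta_{\mathcal L}>0$ on $X$, go to step 6.
3. Find $y\in X$ with $\Theta_{\mathcal L}(y)\le1$ whose coordinates are dyadic rationals of $\operatorname{poly}(r)$ bits.
4. If $(y,i)$ is good for some $i$, add one such pair to $\mathcal L$ and go to step 2.
5. Otherwise update $\nu$ at $y$, set $\mathcal L:=\emptyset$ and go to step 2.
6. Build the search structure of Lemma 5(3). For each $(y,i)\in\mathcal L$, create a child whose family consists of the polynomials critical at $(y,i)$. Record there the signs at $y$ of the other members of $F$.

*Proof of Theorem 7.* Throughout Algorithm 1, we have $|\nu|<1$ by Lemma 3, and $\mathcal L$ is separated by Lemma 5(2). Step 5 is executed $r^{O(d)}$ times. Before, between and after these executions, Lemma 5(1) allows at most $r^{O(d)}$ additions in step 4. So there are $r^{O(d)}$ iterations.

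The integer polynomial $\Theta_{\mathcal L}$ is small, so Theorem 3 decides the test in step 2 in time $r^{O(d)}$. For step 3, repeatedly halve the box along its coordinates in turn. Use Theorem 3 to keep a closed half that contains a point with $\Theta_{\mathcal L}\le0$. By the Lipschitz bound, after $\operatorname{poly}(r)$ halvings any corner can serve as $y$.

The masses added to $\nu$ are powers of two in $[1/\Gamma,4]$, by (5). Hence the Gram matrices of the monomials, and of their multiples by $q_f$, have order $r^{O(d)}$ and rational entries of $\operatorname{poly}(r)$ bits. For a basis $\mathbf g$ of $V_i$ with Gram matrix $C$, we have $\psi_{i,y}=\mathbf g(y)^TC^{-1}\mathbf g$ and $\kappa_i=\mathbf g^TC^{-1}\mathbf g$, and $\kappa_{i,f}$ is given by the same formula for $q_fV_{i-1}$. All these objects are therefore computed exactly, and a node is built in time $Kr^{O(d)}$.

Start with all $2K$ polynomials at the root, and apply Algorithm 1 to every node whose family is nonempty. A node has $r^{O(d)}$ children, and the size of the family drops by a factor of at least $r$ along each edge. The depth is thus at most $1+\log_r(2K)$, and the tree has $(Kr)^{O(d)}$ nodes. At each leaf, list the signs recorded along its path.

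A query descends by Lemma 5(3), in total time $\operatorname{poly}(r)$. By Lemma 2, every sign recorded on its path is its own sign. Leaves that no query reaches may hold arbitrary vectors. $\square$

### 4.5 Back to basis stability

Let $p$ disjoint pairs of indices of a square matrix $W$ be marked. A *selection* is an index set obtained by deleting exactly one index from each pair.

**Proposition 1.** *For rational $W$, the least and the greatest value of $\det W_S$ over all $2^p$ selections $S$ can be computed in time $2^{p-\delta p^{1/3}}\operatorname{poly}(L)$.*

*Proof.* All selections have the same size, so we may scale $W$ to be integer. Let $n$ be its order and $\omega\ge1$ an integer bound on the absolute values of its entries. Put $\lambda:=2^{n+2}n!\,\omega^n$ and $W':=\lambda W+I$. Expansion into principal minors gives
$$\bigl|\lambda^{-|S|}\det W'_S-\det W_S\bigr|\le1/4 .$$
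The minors of $W$ are integers, so a selection that is extreme for $W'$ is extreme for $W$. Every principal minor of $W'$ is congruent to 1 modulo $\lambda$, and hence is nonzero.

Let $Y$ be the union of the first $k$ pairs, where $k$ is chosen below. Write a selection as $T\cup U$ with $U\subseteq Y$ and $T\cap Y=\emptyset$. Define
$$Z(T):=\det(W'_T)\,\bigl(W'_Y-W'_{Y,T}(W'_T)^{-1}W'_{T,Y}\bigr),$$
where double subscripts denote off-diagonal blocks. The entries of this $2k\times2k$ matrix are minors of $W'$, up to sign. So they are integers of $\operatorname{poly}(L)$ bits. The Schur complement formula gives
$$\det W'_{T\cup U}=(\det W'_T)^{1-k}\det Z(T)_U .$$
For each $T$, it suffices to know one $U$ that minimizes $\det Z(T)_U$ and one that maximizes it.

These are determined by the signs of the $4^k$ polynomials $\det Z_U-\det Z_{U'}$ in the $d=4k^2$ entries of a variable matrix $Z$. Theorem 7 applies with some $r=\operatorname{poly}(L)$. If $r>2^k$, enumerate all selections, which takes time $2^p\operatorname{poly}(L)\le2^{p-k}\operatorname{poly}(L)$.

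Otherwise, build the structure and attach to each listed sign vector the two extreme sets $U$ that it indicates, if any. This takes time at most $2^{Ck^3}$ for an absolute constant $C\ge1$. Choose $k:=\lfloor(p/2C)^{1/3}\rfloor$, so that this is at most $2^{p/2}$. (If $k=0$, then $p$ is bounded and we enumerate.) Each of the $2^{p-k}$ sets $T$ now requires one Schur complement, one query and two determinants. The total time is $2^{p/2}+2^{p-k}\operatorname{poly}(L)$. $\square$

*Proof of Theorem 5.* 1. Write the members of the interval matrix as $\underline A+U\operatorname{diag}(\theta)V^T$ with $\theta\in[0,1]^n$, using one column of $U$ and of $V$ for each uncertain entry. The determinant is affine in each $\theta_i$, so its extremes are attained on $\{0,1\}^n$. Take
$$W:=\begin{pmatrix}\underline A&-U&0\\V^T&I_n&0\\0&0&I_n\end{pmatrix},$$
and pair the $i$th indices of the second and third blocks. The selection that keeps the $i$th index of the second block exactly when $\theta_i=1$ has determinant $\det(\underline A+U\operatorname{diag}(\theta)V^T)$. Apply Proposition 1.

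2\. For a matrix $A$, let $W$ be block diagonal with blocks $A$ and $I_n$, and pair $i$ with $n+i$. The selections give all principal minors of $A$.

3\. Pair $i$ with $n+i$ in
$$W:=\begin{pmatrix}\underline A&\overline A\\ \overline A&\underline A\end{pmatrix}.$$
Up to a simultaneous permutation of rows and columns, the selections give the matrices $A_{zz}$. Apply Proposition 1 in this way to each leading principal submatrix of $\boldsymbol A$. By Sylvester's criterion and Theorem 2, the answer is affirmative exactly when all $n$ minima are positive. $\square$

*Proof of Theorem 4.* Each of $\boldsymbol A_B,\boldsymbol H_1,\dots,\boldsymbol H_n$ has at most $p$ uncertain entries. Compute the ranges of their determinants by Theorem 5(1), and apply Lemma 1. $\square$

*Proof of Theorem 6.* Each $\boldsymbol H_j$ has the form
$$\begin{pmatrix}\boldsymbol M&\boldsymbol u\\ \boldsymbol v^T&\boldsymbol\gamma\end{pmatrix}$$
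with $\boldsymbol M$ of order $m$. It suffices to decide whether $\boldsymbol M$ is regular and, if so, to find the sign of $\varphi:=\min(\gamma-v^TM^{-1}u)$ over the interval data.

Let $\boldsymbol M$ be regular. The function $\max_{v\in\boldsymbol v}v^Tx=(v^c)^Tx+(v^\Delta)^T|x|$ is convex. By Theorem 1, its maximum over the vectors $M^{-1}u$ is attained at some $x_y$. Take a sign vector $z$ with $|x_y|=\operatorname{diag}(z)x_y$. Then $\varphi$ is attained at
$$H_{yz}:=\begin{pmatrix}M_{yz}&u^c+\operatorname{diag}(y)u^\Delta\\(v^c+\operatorname{diag}(z)v^\Delta)^T&\underline\gamma\end{pmatrix}.$$
Hence $\varphi=\min_{y,z}\det H_{yz}/\det M_{yz}$.

Both questions are therefore answered by the signs of the $K=2\cdot4^m$ polynomials $\det M_{yz}$ and $\det H_{yz}$. Their $d=2m^2+4m+1$ variables are $\underline\gamma$ and the centers and radii of $\boldsymbol M,\boldsymbol u,\boldsymbol v$. They are homogeneous, so denominators can be cleared.

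Build the structure of Theorem 7 for $r=d,2d,4d,\dots,2^md$, and attach the two answers to each listed sign vector. This takes time $2^{O(m^3)}$. Given an instance, clear denominators and use the least of these $r$ that accommodates the resulting integers. Then $r=\operatorname{poly}(L)$. If no such $r$ exists, then $2^m\le\operatorname{poly}(L)$, and we evaluate all $K$ determinants directly. $\square$

## 5 Example

**Example 1.** Let $\boldsymbol b=0$, $\boldsymbol c=0$, $B=\{1,2,3\}$ and, for a rational $s$,
$$\boldsymbol A=\begin{pmatrix}[1,2]&s&0\\0&[1,2]&s\\-s&0&[2,3]\end{pmatrix}.$$
With diagonal entries $a_1,a_2,a_3$, the determinant is $a_1a_2a_3-s^3$. So the problem is B-stable exactly when $s^3\notin[2,12]$.

Fixing $a_1\in\{1,2\}$ and eliminating the first row and column leaves
$$\begin{pmatrix}[1,2]&s\\s^2/a_1&[2,3]\end{pmatrix}.$$
Eight vertex scenarios are thus replaced by two questions about smaller matrices.

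A table indexed by a fixed number of leading digits cannot answer these questions. Take $s$ just below and just above $\sqrt[3]2$. The reduced matrices agree in as many digits as we like, but only the first problem is stable. Indexing by all digits would make the table exponential in the bit length. In Theorem 7, the bit length $r$ enters the size only through the factor $r^{O(d)}$. $\square$

## 6 Conclusion

For rational data, basis stability with $p$ uncertain coefficients can be decided superpolynomially faster than by visiting the $2^p$ vertex scenarios. The same holds for the P-matrix property and for positive definiteness of symmetric interval matrices. These bounds are asymptotic, and the tables are far too large for practical use.

Two questions remain open. The first is whether the factor $2^m$ of [10] can be improved for a single program with all coefficients uncertain. Our reduction does not apply there, because fixing most signs of an orthant leaves a linear program with many parameters. The second is whether the exponent $1/3$ can be increased. It comes from $O(k^2)$ variables and $2^{O(k)}$ polynomials, so a larger exponent seems to require more of the structure of principal minors than we have used.

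## References

[1] P. K. Agarwal, B. Aronov, E. Ezra, and J. Zahl. Efficient algorithm for generalized polynomial partitioning and its applications. *SIAM J. Comput.*, 50(2):760–787, 2021.

[2] N. Alon. Perturbed identity matrices have high rank: Proof and applications. *Combin. Probab. Comput.*, 18:3–15, 2009.

[3] S. Bajpai, V. Krishan, D. Kush, N. Limaye, and S. Srinivasan. A #SAT algorithm for small constant-depth circuits with PTF gates. In *Proc. ITCS*, 2019.

[4] B. Chazelle, H. Edelsbrunner, L. J. Guibas, and M. Sharir. A singly exponential stratification scheme for real semi-algebraic varieties and its applications. *Theor. Comput. Sci.*, 84:77–105, 1991.

[5] G. E. Coxson. The P-matrix problem is co-NP-complete. *Math. Program.*, 64:173–178, 1994.

[6] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 65(4):612–625, 2002.

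[7] M. L. Fredman. New bounds on the complexity of the shortest path problem. *SIAM J. Comput.*, 5(1):83–89, 1976.

[8] D. Grigoriev. Topological complexity of the range searching. *J. Complexity*, 16(1):50–53, 2000.

[9] D. Hartman and M. Hladík. Regularity radius: Properties, approximation and a not a priori exponential algorithm. arXiv:1806.09988, 2018.

[10] M. Hladík. How to determine basis stability in interval linear programming. *Optim. Lett.*, 8(1):375–389, 2014.

[11] M. Hladík. Range of optimal values in absolute value linear programming with interval data. arXiv:2510.04604, 2025.

[12] C. Jansson and J. Rohn. An algorithm for checking regularity of interval matrices. *SIAM J. Matrix Anal. Appl.*, 20(3):756–776, 1999.

[13] D. M. Kane, S. Lovett, and S. Moran. Generalized comparison trees for point-location problems. In *Proc. ICALP*, 2018.

[14] K. S. Kedlaya and C. Umans. Fast polynomial factorization and modular composition. *SIAM J. Comput.*, 40(6):1767–1802, 2011.

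[15] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 12:363–366, 1960.

[16] S. Meiser. Point location in arrangements of hyperplanes. *Inform. Comput.*, 106(2):286–303, 1993.

[17] M. Mohammadi and M. Gentili. The outcome range problem in interval linear programming. arXiv:1910.05913, 2019.

[18] D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 11:11–14, 1964.

[19] E. D. Popova. Necessary and sufficient conditions for regularity of interval parametric matrices. arXiv:2106.14317, 2021.

[20] J. Renegar. On the computational complexity and geometry of the first-order theory of the reals. Part I. *J. Symbolic Comput.*, 13(3):255–299, 1992.

[21] J. Rohn. Systems of linear interval equations. *Linear Algebra Appl.*, 126:39–78, 1989.

[22] J. Rohn. Stability of the optimal basis of a linear program under uncertainty. *Oper. Res. Lett.*, 13(1):9–12, 1993.

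[23] J. Rohn. Positive definiteness and stability of interval matrices. *SIAM J. Matrix Anal. Appl.*, 15(1):175–184, 1994.

[24] S. M. Rump. On P-matrices. *Linear Algebra Appl.*, 363:237–250, 2003.

[25] M. J. Tsatsomeros and L. Li. A recursive test for P-matrices. *BIT*, 40(2):410–414, 2000.
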